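# A converse to the Benders–van Nunen property: equality systems with few fractional variables for all right-hand sides

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A$ be an integer matrix such that, for every integer vector $b$, every vertex of $\{x\ge 0: Ax=b\}$ has at most $k$ non-integer coordinates, slack variables included. We prove that row operations turn $A$ into a totally unimodular system with at most $2k$ side constraints. In this system the variables that can be fractional are nested to a depth bounded by a doubly exponential function of $k$. Conversely, such a nesting, with unimodularity conditions on the remaining variables, bounds the number of fractional coordinates in terms of its depth. For each fixed $k$ it follows that these matrices can be recognized in polynomial time, and that their integer programs with finite variable bounds can be solved in pseudo-polynomial time.

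**Key words** integer linear programming, assignment problems, fractional variables, total unimodularity, tree-depth.

## 1. INTRODUCTION

A basic solution of the relaxed generalized assignment problem splits no more jobs than there are machines. Benders and van Nunen [3] proved this by counting non-zero variables, and they raised two general questions. When does a linear programming relaxation have mainly integer solutions? And how can integrality be forced by adding constraints or variables?

Their count has since been used and extended many times, for example in scheduling [14] and for block-structured programs [5], [7]. These results give sufficient conditions. To our knowledge, a necessary condition has been available only when no fractional variable is allowed. That case is settled by the theorems of Hoffman and Kruskal [12] and Veinott and Dantzig [20], and it is recognizable in polynomial time by Seymour's decomposition theorem [19].

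Here we treat any fixed number $k$ of fractional variables. We work in equality form, count every variable, and require the bound for all right-hand sides. The main result is that the count of [3], applied recursively, is then the only possible reason for a bounded number of fractional variables. Any such system has at most $2k$ rows that play the role of the machines. The other rows are totally unimodular. They form a hierarchy of jobs and subjobs of bounded depth, to which blocks of always-integer variables may be attached. Nothing is assumed about the size of the coefficients.

For integer matrices and fixed $k$ this answers both questions algorithmically. The property can be tested exactly in polynomial time. When it holds and the variables are bounded, a pseudo-polynomial number of added variables and constraints yields the integer hull. The integer program can then be solved in pseudo-polynomial time, which extends the known case of a fixed number of equations [17].

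Other measures of distance from total unimodularity have been studied. Ekbatani, Natura and Végh [10] characterize the denominators of the vertices, and list recognition as open even for denominator 2. Briański et al. [4] show that circuits of bounded $\ell_1$-norm force row-equivalence to a matrix of bounded dual tree-depth. This is the closest earlier structure theorem, but our hypothesis bounds neither the entries nor the supports of circuits. Aprile et al. [1] study totally unimodular systems with a few given side constraints. As they note, such problems are in general strongly NP-hard, so side constraints alone would not give our algorithm.

Section 2 defines nested systems and carries out the count. Section 3 proves the converse. Section 4 contains the algorithms, and Section 5 discusses the scope of the results.

## 2. THE NUMBER OF FRACTIONAL VARIABLES IN A NESTED SYSTEM

Let $A$ be a real $m\times n$ matrix with columns $a_j$, $j\in E$. The admissible right-hand sides form an additive subgroup $\Lambda$ of $\mathbb R^m$ that contains all columns. The main case is an integer matrix with $\Lambda=\mathbb Z^m$. Put
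$$G=\{x\in\mathbb R^E: Ax\in\Lambda\},\qquad \operatorname{fr}(x)=\{j: x_j\notin\mathbb Z\}.$$
Then $G$ is a group containing $\mathbb Z^E$ and $\ker A$.

A *split set* is a set $\operatorname{fr}(x)$, where $x$ is a vertex of $\{x\ge0: Ax=b\}$ for some $b\in\Lambda$. Let $\varphi(A)$ be the largest size of a split set, and let $F$ be the union of all split sets. Replacing $x$ by $x-\lfloor x\rfloor$ shows that

$$X\text{ is a split set}\iff X\text{ is independent and }X=\operatorname{fr}(x)\text{ for some }x\in G. \tag{1}$$

In particular, $\operatorname{fr}(x)$ is also a split set when $x$ is a vertex under integer lower and upper bounds.

Independence refers to the column matroid $M$ of $A$, and our terminology follows [16]. The contraction $M/V$ is represented by the columns outside $V$, taken modulo the span of $V$. The spans of its components form a direct sum. The *nullity* of a set is its size minus its rank. Sets are *skew* if the rank of their union is the sum of their ranks. We write TU for totally unimodular.

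Let $Y$ be independent and let $I$ be disjoint from $Y$. Choose $D\subseteq I$ so that $Y\cup D$ is a basis of $Y\cup I$. For a vector $b$ in the span of $Y\cup I$, let $\pi(b)$ be the $D$-part of its coordinates in this basis. We call $I$ *unimodular modulo $Y$* if the matrix $U=(\pi(a_j))_{j\in I}$ is TU and $\pi(b)$ is integer for every $b\in\Lambda$ in that span. The next lemma shows that the choice of $D$ is immaterial. Its proof is the classical argument of [20].

**Lemma 1.** *$I$ is unimodular modulo $Y$ if and only if every split set $X\subseteq Y\cup I$ for which $X\cup Y$ is independent is contained in $Y$.*

**Proof.** Suppose that $I$ is unimodular modulo $Y$. Write such a set as $X=\operatorname{fr}(x)$, with $x\in G$ supported on $X$. Then $Ux_I=\pi(Ax)$ is integer, and the columns of $U$ in $X\setminus Y$ are independent. Since $U$ is TU, $x_I$ is integer.

Conversely, assume the condition on split sets. By (1), $\pi(b)$ is integer for every admissible $b$ in the span and every choice of $D$. So $U$ is an integer matrix containing a unit matrix. A column basis $D'$ of $U$ is another choice of $D$, and hence both $U_{D'}$ and its inverse are integer. All maximal minors of $U$ are therefore $0$ or $\pm1$, and $U$ is TU. ∎

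Suppose that $E\setminus S$ is unimodular modulo $S$. In the simplex tableau of any basis $B\supseteq S$, the rows $B\setminus S$ then form a TU system with integer right-hand side. The rows $S$ are side constraints. The count of [3] takes the following form.

**Lemma 2.** *Let $E\setminus S$ be unimodular modulo $S$, let $V\supseteq S$ be independent, and let $X$ be a split set. Then $X\setminus V$ is a union of circuits of $M/V$, and it meets at most $|V|$ components of $M/V$.*

**Proof.** Write $X=\operatorname{fr}(x)$ with $x\in G$. Take a basis $B\supseteq V$ that contains a basis of $X\cup V$. Suppose that $j\in X\setminus V$ lies in no circuit of $M/V$ inside $X\setminus V$. Then $j\in B$, and row $j$ of the tableau vanishes on $X\setminus\{j\}$. This row and its right-hand side are integer, so $x_j$ is integer, a contradiction.

Each component met by $X\setminus V$ thus contributes at least 1 to its nullity in $M/V$. This nullity equals $|X\cup V|-\operatorname{rank}(X\cup V)$, which is at most $|V|$ because $X$ is independent. ∎

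A *nesting* is a rooted tree of pairs $(V,Q)$, built as follows.

- The root is $(\emptyset,E)$. It is given an independent *pivot set* $S$.
- Every other node $(V,Q)$ is either declared a *leaf*, or given a non-empty pivot set $Z\subseteq Q$ with $V\cup Z$ independent.
- A node $(V,Q)$ with pivot set $Z$ has one child $(V\cup Z,Q')$ for each component $Q'$ of $M/(V\cup Z)$ inside $Q\setminus Z$.

The *depth* is the largest value of $|V\cup Z|$. The set $Q$ of a leaf $(V,Q)$ is called a *block*, unless it is a single loop of $M/V$. Apart from the blocks, this is the kind of recursion that defines contraction-depth [8].

The pivot sets, together with a basis in $M/V$ of each block, form a basis of $M$. In its tableau, the columns of a leaf $(V,Q)$ use only the rows in $Q$ and in $V$. If there are no blocks, the dual tree-depth of the tableau is therefore at most the depth of the nesting.

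Put $L(d)=(d+1)^{d+1}$. We say that $A$ is *of assignment type of depth $d$* if it has a nesting of depth at most $d$ such that

**(a)** $E\setminus S$ is unimodular modulo $S$;

**(b)** the union $I$ of the blocks is unimodular modulo every independent set $Y\subseteq E\setminus I$ with $|Y|\le L(d)$.

For fixed $d$ these are polynomially many unimodularity conditions. Condition (b) is vacuous when there are no blocks.

**Theorem 1.** *If $A$ is of assignment type of depth $d$, then no split set meets a block, and $\varphi(A)\le L(d)$.*

**Proof.** Let $X$ be a split set. If $S=\emptyset$, Lemma 2 gives $X=\emptyset$. Otherwise there are at most $d$ levels below the root. By Lemma 2, $X$ meets the sets $Q'$ of at most $d$ children of any node. So it meets at most $1+d+\dots+d^d$ nodes.

Each element outside the blocks lies in a pivot set or is a loop at a leaf. Hence $Y=X\setminus I$ has at most $d(1+d+\dots+d^d)\le L(d)$ elements. By (b) and Lemma 1, $X=Y$. ∎

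For the generalized assignment problem with $p$ machines, let $S$ consist of the slack variables, and let $\Lambda$ allow real capacities. The components of $M/S$ are the jobs, so Lemma 2 says that at most $p$ jobs are split. One further pivot in each job gives a nesting of depth $p+1$ without blocks.

## 3. THE STRUCTURE OF SYSTEMS WITH FEW FRACTIONAL VARIABLES

**Theorem 2.** *There is a function $d(k)=2^{2^{O(k^2)}}$ such that, for all $A$ and $\Lambda$ as above, $\varphi(A)\le k$ implies that $A$ is of assignment type of depth $d(k)$, with $|S|\le 2k$.*

The proof occupies this section, and we assume $\varphi(A)\le k$ throughout. We first find the side constraints. We then show that a component with a long circuit cannot contain many skew pieces of split sets of maximum size, since an exchange would produce a larger piece. Pivoting on the few that exist gives the nesting.

Three known results are used.

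- **Tutte** (see [16, Section 4.3]). If $e$ is an element of a connected matroid $N$, then $N\setminus e$ or $N/e$ is connected. Consequently, any non-empty subset of a component is the ground set of a connected minor.
- **Heller** [11]. A TU matrix with $p$ rows has at most $p^2+p+1$ distinct columns.
- **Lemos and Oxley** [13]. A connected matroid with at least two elements, whose largest circuit and cocircuit have sizes $c$ and $c^*$, has at most $cc^*/2$ elements.

**Lemma 3.** *Let $S$ be maximal among the independent sets that are unions of split sets. Then $|S|\le2k$, and (a) holds.*

**Proof.** Write $S=\bigcup_i\operatorname{fr}(x^i)$ with $x^i\in G$. Let $x$ be the sum of a uniformly random subset of the $x^i$. Each $j\in S$ belongs to $\operatorname{fr}(x)$ with probability at least $1/2$. By (1), $\operatorname{fr}(x)\subseteq S$ is a split set. Thus $|S|/2\le k$. Condition (a) follows from maximality and Lemma 1. ∎

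Fix this $S$. In Lemmas 4–8, $V\supseteq S$ is independent, $Q$ is a component of $M/V$ with at least two elements, and $N=(M/V)|Q$.

A *flow* is a vector $u\in\mathbb R^Q$ such that $A_Qu$ lies in the span of $V$. Its *load* $\omega(u)\in\mathbb R^V$ is defined by
$$A_Qu=A_V\,\omega(u).$$
By (a), the flows form the kernel of a TU matrix. Each circuit of $N$ is therefore the support of a $\{0,\pm1\}$-flow, unique up to sign. We call this flow a circuit too, and identify it with its support in set expressions.

A circuit $u\not\subseteq Y$ is an *ear* of $Y\subseteq Q$ if every flow supported on $Y\cup u$ is a multiple of $u$ plus a flow supported on $Y$. Equivalently, $u\setminus Y$ is a circuit of $N/Y$.

An ear of a union of skew sets is an ear of the union of any subfamily. Indeed, a flow on the union splits into flows on the individual sets, and a proper subset of $u$ supports no non-zero flow.

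For a basis $B$ of $N$, let $H_B$ be the bipartite graph joining each $c\in Q\setminus B$ to the basic elements of its fundamental circuit. This graph is connected because $N$ is.

**Lemma 4.** *Let $r_0,c_1,r_1,\dots,c_t,r_t$ be an induced path in $H_B$, with all $r_i\in B$. There are flows $u_0=0,u_1,\dots,u_t$ with the following properties.*

1. *Up to sign, $u_1,\dots,u_t$ are fundamental circuits of one basis.*
2. *For $i<j$, the flow $u_j-u_i$ is a circuit containing $r_i,r_j,c_{i+1},\dots,c_j$. It is an ear of every set $Y$ that is spanned by $B\cap Y$ and avoids the path strictly between $r_i$ and $r_j$.*

**Proof.** Let $f_i$ be the fundamental circuit of $c_i$, with signs chosen so that $f_i+f_{i+1}$ vanishes at $r_i$. Put $u_j=f_1+\dots+f_j$.

The tableau submatrix on $r_1,\dots,r_t$ and $c_1,\dots,c_t$ is triangular and non-singular. Exchanging these two sets gives a basis in which $u_j$ is, up to sign, the fundamental circuit of $r_j$.

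Since the path is induced, $u_j-u_i$ is non-zero at the listed elements and zero at $r_{i+1},\dots,r_{j-1}$. A flow supported on $Y\cup\operatorname{supp}(u_j-u_i)$ is a combination of $f_{i+1},\dots,f_j$ and of fundamental circuits contained in $Y$. It vanishes at $r_{i+1},\dots,r_{j-1}$, which forces the coefficients of $f_{i+1},\dots,f_j$ to be equal. The case $Y=\emptyset$ shows that $u_j-u_i$ is a circuit, and the general case shows that it is an ear. ∎

**Lemma 5.** *Let $Y_1,\dots,Y_p$ be skew sets, each a union of circuits. Let $u$ be an ear of their union that meets all of them. Then there are circuits $h_i\subseteq Y_i$ such that $u+\sum_{i\in T}h_i$ is a circuit for every $T\subseteq\{1,\dots,p\}$.*

**Proof.** Extend the independent set $u\cap Y_i$ to a basis of $Y_i$, and pick $e_i\in u\cap Y_i$. Since $Y_i$ is a union of circuits, $e_i$ lies in a fundamental circuit $h_i\subseteq Y_i$. Choose its sign so that $u+h_i$ vanishes at $e_i$.

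Every flow supported on $u\cup\bigcup_{i\in T}h_i$ is a combination of $u$ and these $h_i$. Those that vanish at all $e_i$, $i\in T$, are the multiples of $u+\sum_{i\in T}h_i$. This flow thus has minimal support. It has an entry $\pm1$ outside $\bigcup Y_i$, so it is a circuit. ∎

The second part of the next lemma is a special case of a theorem of Seymour, see [9].

**Lemma 6.**

1. *If $h$ and $c$ are skew circuits, then $h$ is the difference of two circuits, each with more than $|c|/2$ elements outside $h$.*
2. *If $h$ is a longest circuit of $N$, then every circuit of $N/h$ is shorter than $h$.*

**Proof.** Take a basis $B$ containing all but one element of each of $h$ and $c$. A shortest path from $h$ to $c$ in $H_B$ has basic ends. Lemma 4 gives an ear $u$ of $h\cup c$ that meets both. By Lemma 5, with suitable signs, $u$, $u+h$, $u+c$ and $u+h+c$ are circuits. One of $u$ and $u+c$ contains at least half of $c$, and both have an element outside $h\cup c$. This proves part 1.

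One of the two circuits in part 1 contains at least half of $h$, so it has more than $(|h|+|c|)/2$ elements. A circuit of $N/h$ is either a circuit of $N$ skew to $h$, or a proper subset of a circuit of $N$. In both cases it is shorter than a longest circuit $h$. ∎

Although the coefficients of $A$ are arbitrary, one long circuit leaves very few possible loads.

**Lemma 7.** *Suppose that $N$ has a circuit with more than $3k^2$ elements. For each $s\in V$ there is a number $\gamma_s$ such that*
$$\omega_s(u)\in\{0,\pm\gamma_s,\pm2\gamma_s\}\quad\text{for every circuit }u.$$
*Moreover, the zero flow and the fundamental circuits of any one basis, with arbitrary signs, have at most*
$$w=5^{2k}\,(|V|^2+|V|+1)$$
*different loads.*

**Proof.** First let $V=S$, and fix $s\in S$. Then $k\ge1$. Consider the group
$$\Gamma=\{x_s: x\in G,\ \operatorname{fr}(x)\subseteq S\}.$$
Let $u$ be a circuit with more than $k$ elements and $\omega_s(u)\ne0$. Let $z\in\ker A$ be equal to $u$ on $Q$, to $-\omega(u)$ on $S$, and to zero elsewhere. Then $z_s\in\Gamma$.

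Take any $x\in G$ with $\operatorname{fr}(x)\subseteq S$. The vector $x-(x_s/z_s)z$ belongs to $G$, and its fractional coordinates lie in the independent set $(S\setminus\{s\})\cup u$. If $x_s/z_s$ were not an integer, they would include all of $u$, contrary to $\varphi(A)\le k$. Hence $\Gamma=z_s\mathbb Z$. So there is a number $\gamma_s$ such that all circuits with more than $k$ elements have $\omega_s\in\{0,\pm\gamma_s\}$.

Now let $h$ be a circuit with at most $k$ elements, and let $C$ be one with more than $3k^2$. In $N/h$, the set $C\setminus h$ is a union of circuits and has nullity at most $k$. It is therefore a union of at most $k$ circuits, and one of them, $c$, has more than $2k$ elements.

If $c$ is a circuit of $N$, it is skew to $h$ and Lemma 6 applies. Otherwise $c$ extends to an ear of $h$ that meets $h$, and Lemma 5 applies. In both cases $h$ is the difference of two circuits with more than $k$ elements. This proves the first assertion for $V=S$.

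For general $V$, a circuit $u$ of $N$, extended by $-\omega(u)$ on $V\setminus S$, is a circuit of $M/S$. Thus $\omega_s(u)\in\{0,\pm1\}$ for $s\in V\setminus S$. All these extended circuits lie in the component of $M/S$ containing $Q$, so the case already proved handles $s\in S$.

Finally, the $(V\setminus S)$-parts of the loads of fundamental circuits are, up to sign, columns of a TU submatrix of a tableau. Heller's bound and $|S|\le 2k$ give the value $w$. ∎

Suppose that $Q$ meets $F$. Among the sets $X\cap Q$ with $X$ a split set, call those of largest size the *maximum traces*. By Lemma 2, each is a union of circuits of $N$.

**Lemma 8.** *Suppose that $Q$ meets $F$ and that $N$ has a circuit with more than $3k^2$ elements. If $Y_1,\dots,Y_q$ are skew maximum traces, then*
$$q\le 4(k+1)\,|V|\,w(w+1).$$

**Proof.** The $Y_i$ are disjoint because $N$ has no loops. Also $V\neq\emptyset$, by Lemma 2. Fix a basis $B$ of $N$ that contains a basis of each $Y_i$.

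*Claim A. If an ear $u$ of $Y_i$ meets $Y_i$ and has load zero, then at least half of $u$ lies in $Y_i$.*

Write $Y_i=X\cap Q$, where $X=\operatorname{fr}(x)$ is a split set and $x\in G$. Extend $u$ by zeros, so that $Au=0$. Any $z\in\ker A$ supported on $X\cup u$ restricts to a flow on $Q$, because $Q$ is a component of $M/V$. By the ear property, $z-\lambda u$ is supported on $X$ for some $\lambda$. Since $X$ is independent, $z=\lambda u$.

Pick $e\in Y_i\cap u$. By the above, $(X\cup u)\setminus\{e\}$ is independent. It contains $\operatorname{fr}(x')$ for $x'=x-x_eu_eu\in G$. So $\operatorname{fr}(x')$ is a split set, and it contains the symmetric difference of $Y_i$ and $u$. Maximality of $|Y_i|$ gives $|u\setminus Y_i|\le|u\cap Y_i|$.

*Claim B. An ear of the union of a subfamily of the $Y_i$ meets at most $4|V|$ members of that subfamily.*

Apply Lemma 5 to the members that it meets. Each $h_i$ has non-zero load, since $Y_i$ is independent in $M$. If there were more than $4|V|$ of them, five loads would be non-zero in the same coordinate. Five non-zero reals have at least six different subset sums. This contradicts Lemma 7.

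*Claim C. An induced path in $H_B$ with basic ends meets at most $\ell=(k+1)w$ of the $Y_i$.*

Use the notation of Lemma 4. A non-basic element of a trace has all its neighbours in that trace. So the last vertex of the path in any trace is some $r_i$; mark these indices $i$.

Suppose that more than $(k+1)w$ indices are marked. By Lemmas 4 and 7, $k+2$ of the corresponding flows $u_i$ have the same load. Let $i$ be the least and $j$ the greatest of their indices. Then $u_j-u_i$ has load zero, contains $r_i$, and is an ear of the trace containing $r_i$. It has at least $j-i>k$ elements outside that trace, whereas the trace has at most $k$ elements. This contradicts Claim A.

We now reduce many traces to one element each. Fix $r\in B$. Let $P_i$ be a shortest path in $H_B$ from $r$ to $Y_i$. It meets $Y_i$ only in its last vertex $e_i$, which is basic.

Say that distinct indices $i$ and $j$ conflict if $P_i$ meets $Y_j$ or $P_j$ meets $Y_i$. By Claim C, any $p\ge1$ indices span fewer than $\ell p$ conflicts, so one of them has fewer than $2\ell$ conflicts with the others. Greedy selection gives a conflict-free index set $J$ with
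$$|J|\ge q/(2\ell). \tag{2}$$

For each $i\in J$, delete $Y_i\setminus B$ and contract $(Y_i\cap B)\setminus\{e_i\}$. In $H_B$ these operations remove the corresponding vertices. The paths $P_i$, $i\in J$, survive, so the $e_i$ remain in one component. By Tutte's theorem there is a further minor
$$N'=N/K\setminus D$$
that is connected and has ground set $\{e_i:i\in J\}$. We may take $K$ independent, with $(Y_i\cap B)\setminus\{e_i\}\subseteq K$ and $Y_i\setminus B\subseteq D$ for $i\in J$.

Each flow of $N'$ has a unique lift to a flow of $N$ that vanishes on $D$. Lifting is linear and takes circuits to circuits. It takes the fundamental circuits of a basis of $N'$ to fundamental circuits of one basis of $N$.

Let $u$ be the lift of a circuit $C'$ of $N'$, and put $Y'=\bigcup\{Y_i:e_i\in C'\}$. We check that $u$ is an ear of $Y'$. From any flow supported on $Y'\cup u$ we can subtract multiples of the fundamental circuits, with respect to $B$, of the elements of $Y'\setminus B$, so that the remainder vanishes on those elements. The remainder is supported on $K\cup C'$ and is therefore a multiple of $u$. Also $u\not\subseteq Y'$, since $u\cap Y'\subseteq B$. By Claim B, all circuits of $N'$ have at most $4|V|$ elements.

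Suppose that $N'$ has a cocircuit with more than $w+1$ elements. Choose a basis that meets it in a single element $e$. The fundamental circuits of its other elements all contain $e$; sign them to have value 1 there. By Lemma 7, two of them, say those of $e_i$ and $e_j$, have lifts with equal loads.

Their difference is a circuit of $N'$, because the flows that vanish at $e$ and use no non-basic elements other than $e_i,e_j$ form a line. Its lift $u$ has load zero. By the ear property just checked, $u$ is an ear of $Y_i$ and of $Y_j$, meets both, and is not contained in their union. But Claim A puts at least half of $u$ in each of these two disjoint sets, a contradiction.

All cocircuits of $N'$ thus have at most $w+1$ elements. The bound of Lemos and Oxley gives $|J|\le2|V|(w+1)$, which also holds when $|J|=1$. Together with (2), this proves the lemma. ∎

**Proof of Theorem 2.** Take $S$ from Lemma 3 as the pivot set of the root. Declare a non-root node $(V,Q)$ a leaf if $Q$ is a loop or avoids $F$. Otherwise $|Q|\ge2$ by Lemma 2, and there are two cases.

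*Case 1: $N$ has a circuit with more than $3k^2$ elements.* Take an inclusion-maximal skew family of maximum traces, and let $Z$ be a basis in $N$ of their union. By Lemma 8,
$$|V\cup Z|\le |V|+kq\le 2^{O(k)}|V|^5. \tag{3}$$

Let $\mu$ be the size of the maximum traces, and let $\nu$ be their largest rank in $N$. We claim that $(\mu,\nu)$ is lexicographically smaller at every child whose set $Q'$ meets $F$.

Clearly $\mu$ does not increase. If it stays the same, every maximum trace of $Q'$ is also a maximum trace of $Q$. By maximality of the family, the span of such a trace in $N$ meets the span of $Z$ non-trivially. Its rank therefore drops when $Z$ is contracted. This proves the claim.

*Case 2: all circuits of $N$ have at most $3k^2$ elements.* Let $Z$ consist of all but one element of a longest circuit. By Lemma 6, the largest circuit size is smaller at every child. In particular, Case 1 does not occur below this node.

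Since $1\le\mu,\nu\le k$, a path from the root passes through Case 1 at most $k^2$ times. It then passes through Case 2 at most $3k^2$ times, gaining at most $3k^2$ pivots each time. Starting from $|S|\le2k$ and iterating (3), we obtain depth $2^{2^{O(k^2)}}$.

Condition (a) holds by Lemma 3. The blocks avoid $F$, so (b) holds by Lemma 1. ∎

If every variable is fractional at some vertex, the nesting has no blocks. The whole matrix is then row-equivalent to one of bounded dual tree-depth, all but $2k$ of whose rows form a TU matrix. In general, blocks are unavoidable: doubling one column of an arbitrary TU matrix gives a matrix with $\varphi\le1$ for $\Lambda=\mathbb Z^m$.

## 4. RECOGNIZING THE PROPERTY AND FORCING INTEGER SOLUTIONS

In this section $A$ is an integer matrix and $\Lambda=\mathbb Z^m$. We write $d=d(k)$ and $L=L(d)$, and assume $d\ge k$.

**Theorem 3.** *For every fixed $k$, it can be decided in polynomial time whether $\varphi(A)\le k$. If so, a nesting as in Theorem 2 can be found in polynomial time. When $k$ is part of the input, deciding whether $\varphi(A)>k$ is NP-hard.*

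**Proof.** Unimodularity of $I$ modulo $Y$ can be tested in polynomial time. We compute a basis of the lattice of integer vectors in the span of $Y\cup I$, check that $\pi$ is integer on it, and test $U$ for total unimodularity [18], [19].

For an independent set $Y$, the number of classes modulo $\mathbb Z^E$ of vectors $x\in G$ with $\operatorname{fr}(x)\subseteq Y$ is the index of $A_Y\mathbb Z^Y$ in the lattice of integer vectors of its span. This index is the greatest common divisor $\delta(Y)$ of the $|Y|\times|Y|$ minors of $A_Y$, with $\delta(\emptyset)=1$. By inclusion and exclusion, an independent set $X$ is a split set exactly when
$$\sum_{Y\subseteq X}(-1)^{|X\setminus Y|}\,\delta(Y)>0. \tag{4}$$

The algorithm has three steps.

1. Use (4) to list all split sets of size at most $L$. Reject if one has more than $k$ elements. Otherwise let $F_0$ be their union.
2. Search for a nesting of depth at most $d$ that has $|S|\le2k$, satisfies (a), and whose blocks avoid $F_0$. Reject if there is none. The children of a node can be treated separately, so trying all pivot sets takes $n^{O(d)}$ recursive calls.
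3. Accept if the nesting found satisfies (b), and reject otherwise.

If $\varphi(A)\le k$, then $F_0=F$. Step 2 succeeds by Theorem 2, and step 3 succeeds by Lemma 1. Conversely, if the algorithm accepts, Theorem 1 shows that every split set has at most $L$ elements. All split sets were then examined in step 1, so $\varphi(A)\le k$.

For the last assertion, take the node-arc incidence matrix of an orientation of a graph. Add one row with entry 2 at an edge $e$ and zeros elsewhere. A split set is a union of cycles, because the incidence rows are TU. It becomes a forest when $e$ is removed, because it is independent. So a non-empty split set is a cycle through $e$. Conversely, a circulation of value $1/2$ shows that every cycle through $e$ is a split set. Thus $\varphi$ is the length of a longest cycle through $e$, and the Hamiltonian cycle problem reduces to our question. ∎

The last example also shows that one side constraint can make arbitrarily many variables fractional. Condition (a) alone is therefore not sufficient.

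Now consider the system
$$Ax=b,\qquad \alpha\le x\le\beta,\qquad x\in\mathbb Z^E, \tag{5}$$
with integer vectors $b,\alpha,\beta$. Let $\Delta\ge1$ bound the absolute values of the entries of $A$, and put $R=\|\beta-\alpha\|_\infty$.

**Theorem 4.** *Fix $k$, and suppose that $\varphi(A)\le k$.*

1. *In time polynomial in the input size, $\Delta$ and $R$, one can construct a linear system in $x$ and additional variables whose projection on $x$ is the convex hull of the solutions of (5).*
2. *A rational linear function can be minimized over (5) in time polynomial in the input size and $\Delta$.*

**Proof.** For part 1 we combine the nesting from Theorem 3 with the standard formulations for unions of polyhedra [2] and for dynamic programs [15]. Translate so that $\alpha=0$. For a node $(V,Q)$ and an integer vector $t$, let $P(Q,t)$ be the convex hull of the integer solutions of
$$A_Qx_Q=t,\qquad 0\le x_Q\le\beta_Q.$$
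For a loop this is a problem in one variable. For a block, the displayed system already has integer vertices, because $Q$ avoids $F$.

Consider a node with pivot set $Z$ and children $Q_1,\dots,Q_p$. For an integer solution, put $t_i=\sum_{j\le i}A_{Q_j}x_{Q_j}$. The $Q_j$ are distinct components of $M/(V\cup Z)$, so $t$ determines $t_i$ modulo the span of $V\cup Z$. Thus $t_i$ lies in a computable affine space of dimension at most $d$. Its entries are integers of absolute value at most $n\Delta R$. By choosing at most $d$ coordinates that parametrize this space, we can list all candidates for $t_i$. There are at most $W=(2n\Delta R+1)^d$ of them.

Form a layered network with source $(0,0)$ and a node $(i,t')$ for each candidate $t'$ for $t_i$. It has two kinds of arcs.

- An arc joins $(i-1,t')$ to $(i,t'')$ if $P(Q_i,t''-t')$ is non-empty, which we test by linear programming. This polytope is its label.
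- An arc joins $(p,t')$ to the sink if $A_Zx_Z=t-t'$ has an integer solution within the bounds. That solution is unique and is its label.

Then $P(Q,t)$ is the convex hull of the union, over all source-sink paths, of the products of the labels along the path.

Introduce a non-negative unit flow $y$ in this network. For each arc $g$, take a copy of the recursively constructed system for its label, with the right-hand side multiplied by $y_g$. Let each $x_{Q_i}$, and $x_Z$, be the sum of the copies in its layer.

The copy on $g$ projects to $y_g$ times a point of the label. This is also true when $y_g=0$, since the label is non-empty and bounded. Decomposing $y$ into paths shows that the new system projects onto $P(Q,t)$. Size and work grow by a factor $O(nW^2)$ at each of at most $d+1$ levels. The root, with $t=b$, gives part 1.

For part 2 we reduce $R$ by the proximity argument of [6]. Let $U$ consist of the TU rows of a tableau whose basis contains $S$. Then $\ker A$ has codimension $|S|\le2k$ in $\ker U$.

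For a circuit $C$ of $M$, the vectors of $\ker U$ supported on $C$ thus form a space of dimension at most $2k+1$. This space has a basis of $\{0,\pm1\}$-vectors $f_i$. Apply Cramer's rule to $\sum_i\lambda_iAf_i=0$. It shows that $C$ is the support of an integer vector in $\ker A$ with entries of absolute value at most
$$\kappa=(2k+1)!\,(n\Delta)^{2k}.$$

If the relaxation of (5) is infeasible, we are done. Otherwise compute an optimum $x^*$ of it. If (5) is feasible, let $z$ be an integer optimum closest to $x^*$ in the $\ell_1$-norm. Write $z-x^*$ as a non-negative combination of at most $n$ such integer circuit vectors, each conforming in sign to $z-x^*$.

Suppose that one of them, $g$, has coefficient at least 1. Then $x^*+g$ is feasible for the relaxation, so $g$ has non-negative cost. Hence $z-g$ is an integer optimum closer to $x^*$, a contradiction. It follows that $\|z-x^*\|_\infty\le n\kappa$.

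Restrict the bounds to this box and apply part 1. Linear programming gives the optimal value. Minimizing the coordinates of $x$ lexicographically over the optimal face gives an integer optimum. ∎

The dependence on $\Delta$ in part 2 cannot be replaced by a polynomial in $\log\Delta$ unless P = NP. A matrix with one row has $\varphi\le1$, so (5) then includes the subset sum problem.

## 5. EXTENSIONS AND COMMENTS

Theorems 1 and 2 also apply to mixed problems $Ax+Cy=b$ in which $b$ ranges over a group $\Lambda_0$ containing the columns of $A$, and the continuous variables $y$ may receive arbitrary real bounds. Take $\Lambda=\Lambda_0+\operatorname{im}C$. At a vertex $(x,y)$, the set $\operatorname{fr}(x)$ is a split set for this $\Lambda$. Conversely, every split set occurs when $y$ is fixed by its bounds. In this version only the variables $x$ are counted.

The requirement that the bound hold for a whole group of right-hand sides is used throughout the converse. The second theorem of [3], on location and allocation, relies on particular balance equations and on an assumption about the basic solution, so it is not covered. Nor do we treat inequality systems with integer right-hand sides in which fractional slack variables are left uncounted.

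The number of side constraints in Theorem 2 is linear in $k$, but our bound on the depth is doubly exponential, and it enters the exponents of the running times. We do not know whether a depth polynomial in $k$ suffices, or whether recognition is possible with an exponent independent of $k$.
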